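# A Short Proof and a Correction of the Privacy Theorem for FLORAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Wei, Wang, Huang, Shen, Yang and Poor bounds the Rényi differential privacy (DP) of their wireless federated learning (FL) scheme, FLORAS, independently of the model dimension $d$. This theorem cannot be proved at full strength: we show that it is false for every $d\ge2$. We give a short, self-contained proof of a corrected theorem, in which one constant is raised to the power $(d+1)/2$. The exponent is optimal, and at $d=1$ the original item-level, client-level and multi-round bounds are recovered exactly. A separate argument shows that, at each fixed Rényi order, the original bound does hold in all dimensions once enough spreading sequences are unused.

## I. Introduction

In over-the-air computation (AirComp), the clients of an FL task transmit simultaneously and the server decodes a noisy sum of their updates. FLORAS [1] turns this noise into a privacy mechanism. Its receiver inverts a channel estimate for every sequence in an orthonormal set, and each unused sequence contributes Cauchy noise.

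The main result of [1] is its Theorem 1, an item-level Rényi DP bound for one round. Theorems 2 and 3 there give the multi-round and client-level versions. The proof enumerates combinations of clients and mini-batches, pairs the terms of two mixtures, and reduces to a scalar optimization.

The reduction, in [1, Appendix A-B], first rotates the noise and then treats its coordinates as independent. For $d\ge2$, no Cauchy vector allows both operations. The FLORAS noise is rotation invariant, but its coordinates share one pilot and are dependent. We show that the statement itself has to change.

This paper makes three contributions.

- **A short proof.** Theorem 1 establishes the corrected bounds for all dimensions and orders. One coupling replaces the enumerations, one quadratic inequality replaces the optimization, and one symmetric estimate covers both directions of the divergence. No lemma of [1] and no external privacy theorem is used.
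- **A range where the original bound holds.** Theorem 2 proves the formula of [1], with unchanged constants and in every dimension, under an explicit condition on the number of unused sequences.
- **Necessity of the correction.** Theorem 3 gives an explicit counterexample and shows that the exponent in Theorem 1 cannot be lowered.

Section II discusses earlier work, and Section III fixes the model. Section IV states the results, and Section V concludes. The short proof consists of Lemma 1 and Appendix A, and is independent of Appendices B and C. The convergence theorem of [1] is a separate result and is not treated.

## II. Related Work

### A. Cauchy Noise for Differential Privacy

Cauchy noise appears as a DP mechanism in [2]. The work closest to ours on the noise distribution is by Reimherr and Awan [3]. Their Example 6 finds the pure DP level of multivariate $t$ noise by maximizing a density ratio, and its formula at one degree of freedom gives our factor $R^{(d+1)/2}$. They also observe that the random scale of elliptical noise becomes visible in infinite dimension, which is the idea behind Theorem 3(c). Conditioning on this scale is used for stable noise in [4]. We know of no earlier correction or second proof of the theorem of [1].

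### B. Subsampling and Composition

The amplification formula $\log(1+s(e^\epsilon-1))$ is standard, and [5] develops the coupling approach to it. The passage from pure DP to Rényi DP is due to Bun and Steinke [6]. We reprove it by the variance argument behind Hoeffding's lemma, whose use for this purpose appears in [7]. The multi-round step is the usual moment argument [6], [8]. Taylor expansions for fixed-size subsampling with Gaussian noise appear in [9], and Appendix B starts in the same way.

Once the joint noise law is known, Theorem 1 could be assembled along the lines of [3], [5], [6] and [8]. Appendix A proves it directly.

## III. System Model

### A. FL Model

There are $M$ clients with $D$ samples each, and $N$ orthonormal sequences $\mathbf a_1,\dots,\mathbf a_N$. A round selects a uniformly random set of $K<\min\{M,N\}$ clients. Each draws a uniformly random mini-batch of size $b<D$. From this batch and the current global model, it computes a vector $\mathbf x^k\in\mathbb R^d$ with Euclidean norm $\|\mathbf x^k\|\le C$. Every round uses fresh randomness. Following [1], put

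$$p\triangleq\frac KM,\qquad q\triangleq\frac{b}{D+1-b},\qquad \gamma\triangleq N-K.$$

### B. Communication Model

The mechanism analyzed in [1, Eqs. (3), (4), (6)] releases

$$\mathcal M(\mathcal D)=\sum_{k=1}^K\mathbf x^k+\mathbf X,\qquad X_i=\sum_{k=K+1}^N\frac{\mathbf a_k^T\mathbf n_i}{\mathbf a_k^T\mathbf n_0},\quad i=1,\dots,d. \tag{1}$$

The pilot noise $\mathbf n_0$ and the slot noises $\mathbf n_1,\dots,\mathbf n_d$ are independent white Gaussian vectors of equal variance.

**Lemma 1.** *The vector $\mathbf X$ has the law of $\gamma\mathbf G/Z$, where $\mathbf G\sim\mathcal N(0,\mathbf I_d)$ and $Z\sim\mathcal N(0,1)$ are independent. Its density is*

$$f(\mathbf w)\propto(\gamma^2+\|\mathbf w\|^2)^{-(d+1)/2}. \tag{2}$$

*Proof.* By orthonormality, $\mathbf X$ is a sum of $\gamma$ independent copies of $\mathbf G/Z$. Each projection $\mathbf v^T\mathbf G/Z$ is $\|\mathbf v\|$ times a standard Cauchy variable. Hence $\mathbf X$ and $\gamma\mathbf G/Z$ both have characteristic function $e^{-\gamma\|\mathbf v\|}$. Conditioning on $Z$ gives $f(\mathbf w)\propto\int|z|^d e^{-z^2(1+\|\mathbf w\|^2/\gamma^2)/2}\,dz$, and rescaling $z$ gives (2). ∎

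**Remark 1 (Scope of the model).** Our upper bounds use the idealizations of the privacy analysis in [1]. The decoder is taken at high signal-to-noise ratio (SNR), only its output is observed, and each client uses one mini-batch. A client's data affect only its own summand, so leakage through shared normalization parameters is not counted. The counterexample does not exploit these idealizations; see Remark 3.

## IV. Differential Privacy Analysis

### A. Preliminaries

As in the proof in [1], *item-level* neighbors differ by the insertion of one sample. *Client-level* neighbors differ by the insertion of one client or the replacement of one client's data. Let $P$ and $Q$ be the output laws, or their densities, on two neighbors taken in either order.

A mechanism is $(\epsilon,\delta)$-DP if $P(A)\le e^\epsilon Q(A)+\delta$ for all neighbors and all events $A$. It is $(\alpha,\epsilon)$-Rényi DP, for $\alpha>1$, if all neighbors satisfy

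$$D_\alpha(P\|Q)\triangleq\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}\le\epsilon.$$

To treat both levels together, set

$$s\triangleq\begin{cases}pq/(1+pq)&\text{at item level,}\\ p&\text{at client level,}\end{cases}\qquad \tau\triangleq\frac{2C}\gamma,\qquad R\triangleq1+\frac{2C\sqrt{C^2+\gamma^2}+2C^2}{\gamma^2}.$$

Then

$$R^{\pm1/2}=\sqrt{1+\tau^2/4}\pm\tau/2,\qquad (R-1)^2=\tau^2R. \tag{3}$$

For $m>0$, let $\epsilon_m\triangleq\log(1+s(R^m-1))$. We study the following two guarantees, where $0<\delta<1$:

$$\text{one round is }\left(\alpha,\ \tfrac12\alpha\epsilon_m^2\right)\text{-Rényi DP}, \tag{4}$$

$$T\text{ rounds are }\left(\sqrt{2T\log(1/\delta)}\,\epsilon_m+\tfrac12T\epsilon_m^2,\ \delta\right)\text{-DP}. \tag{5}$$

Theorems 1–3 of [1] assert exactly (4) and (5) with $m=1$, for every $d$.

### B. Item-level and Client-level Differential Privacy

**Theorem 1.** *At both levels, (4) and (5) hold with $m=(d+1)/2$, for all $d\ge1$, $\alpha>1$, $T\ge1$ and $0<\delta<1$.*

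*Proof.* See Appendix A. ∎

At $d=1$, these are the bounds of [1]. In any dimension, the original one-round bound therefore holds for a single decoded coordinate, or for the projection on any fixed unit vector.

**Remark 2 (Replacing a sample).** The proof uses the neighbor relation only through the coupling in Lemma 2. If a sample is replaced rather than inserted, drawing the same batch indices on both datasets gives that lemma with $s=pb/D$. This is at most $pq/(1+pq)$ whenever $b(1-p)\ge1$.

### C. Dimension-free Differential Privacy

Theorem 1 weakens as $d$ grows. At orders below about $1/\tau$, the dependence on $d$ can be removed.

**Theorem 2.** *Let $\alpha>1$ and $\kappa\triangleq\max\{6,\alpha(\alpha-1)\}$. If $\kappa\tau^2<1$, then at both levels and for every $d$, one round satisfies*

$$D_\alpha(P\|Q)\le\frac{\alpha s^2\tau^2}{2(1-\kappa\tau^2)^5}. \tag{6}$$

*In particular, (4) holds with $m=1$ in every dimension whenever*

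$$\gamma\ge\frac{(10\kappa+1)C}{1-s}. \tag{7}$$

*If (7) holds for $\alpha=1+\sqrt{2\log(1/\delta)/T}/\epsilon_1$, then (5) also holds with $m=1$.*

*Proof.* See Appendix B. ∎

Thus the rate $O(\alpha q^2p^2/\gamma^2)$ announced in [1] is correct, uniformly in $d$, when $\gamma\to\infty$ with $\alpha$ and $C$ fixed.

### D. Necessity of the Correction

**Theorem 3.** *The following hold at both levels.*

*(a) For every $d\ge2$, there is a configuration in which (4) and (5) fail with $m=1$. They also fail if $\mathbf X$ is replaced by a vector of independent $\mathsf{Cauchy}(0,\gamma)$ coordinates.*

*(b) For every $d\ge2$ and $0<m<(d+1)/2$, (4) fails for some configuration and some $\alpha$.*

*(c) Fix all parameters except $d$. If $\alpha(\alpha-1)\tau^2\ge1$, the supremum of $D_\alpha(P\|Q)$ over learning tasks and neighbors tends to infinity with $d$.*

*Proof.* See Appendix C. ∎

By (c), every configuration violates the original theorem in sufficiently high dimension. For $\alpha\ge3$, the condition $\kappa\tau^2<1$ describes exactly when a dimension-free bound exists.

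**Remark 3 (Robustness of the counterexample).** The updates in Appendix C have coordinate mean zero and norm exactly $C$. The normalization and de-normalization of [1] therefore act as the identity. Also, for fixed nonzero channel gains, the exact decoder of [1] converges in law to (1) as the channel noise vanishes. Part (a) rests on strict inequalities for the probabilities of one event with null boundary, so it applies to the exact decoder at all sufficiently high SNR.

## V. Conclusion

The privacy theorem of [1] holds as stated for scalar outputs and fails in every higher dimension. Replacing $R$ by $R^{(d+1)/2}$ repairs it at all orders, with an optimal exponent and an elementary proof. The original formula remains valid in every dimension under condition (7).

## Appendix A: Proof of Theorem 1

### A. A Coupling Lemma

**Lemma 2.** *The noise-free sums on two neighbors can be realized as $\mathbf y+\mathbf x$ and $\mathbf y+\mathbf x'$ with $\|\mathbf x\|,\|\mathbf x'\|\le C$. Moreover, $\mathbf x=\mathbf x'$ outside an event $U$ that is independent of $\mathbf y$ and has probability at most $s$.*

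*Proof.* Suppose the datasets differ at an existing client $k$. Draw $K-1$ of the other clients uniformly, with their batches, and let $\mathbf y$ be the sum of their vectors. Independently, give the last place to $k$ with probability $p$, and otherwise to a uniform remaining client other than $k$. The resulting $K$-set is uniform. Let $\mathbf x,\mathbf x'$ be the last client's vectors on the two datasets, using a common batch if that client is not $k$.

If the data of $k$ are replaced, let $U$ be the event that $k$ is selected. It has probability $p$.

If a sample $z$ is inserted, draw the batch of $k$ from the larger dataset. For the smaller dataset, exchange $z$, if drawn, for a uniform undrawn sample. By symmetry this batch is also uniform. Let $U$ be the event that $k$ is selected and $z$ is drawn. Its probability is $pb/(D+1)=pq/(1+q)\le s$.

Finally, if a client is inserted, draw $K$ old clients in order and let $\mathbf y$ be the sum over the first $K-1$. On the larger dataset, give the last place to the new client on an independent event $U$ of probability $K/(M+1)\le p$. Both selections are uniform. ∎

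### B. Proof of the Theorem

Let $m=(d+1)/2$. For $\|\boldsymbol\theta\|\le2C$, the inequality $2\mathbf w^T\boldsymbol\theta\le(R-1)\|\mathbf w\|^2+\|\boldsymbol\theta\|^2/(R-1)$ and (3) give

$$\gamma^2+\|\mathbf w+\boldsymbol\theta\|^2\le\gamma^2+R\|\mathbf w\|^2+\frac{4C^2R}{R-1}=R(\gamma^2+\|\mathbf w\|^2).$$

By (2), $f$ varies by a factor of at most $R^m$ on any ball of radius $C$.

Fix an output $\mathbf o$, and let $\ell\triangleq\min_{\|\mathbf v\|\le C}f(\mathbf o-\mathbf y-\mathbf v)$. The variables $f(\mathbf o-\mathbf y-\mathbf x)$ and $f(\mathbf o-\mathbf y-\mathbf x')$ have means $P(\mathbf o)$ and $Q(\mathbf o)$. They lie in $[\ell,R^m\ell]$ and agree outside $U$, which is independent of $\ell$. Therefore

$$|P(\mathbf o)-Q(\mathbf o)|\le s(R^m-1)\,\mathbb E\ell\le s(R^m-1)\min\{P(\mathbf o),Q(\mathbf o)\}.$$

This says that $|\log(P/Q)|\le\epsilon_m$.

Let $\psi(\alpha)\triangleq\log\int P^\alpha Q^{1-\alpha}$. Then $\psi''(\alpha)$ is the variance of $\log(P/Q)$ under the density $e^{-\psi(\alpha)}P^\alpha Q^{1-\alpha}$, so $\psi''\le\epsilon_m^2$. The function $\psi(\alpha)-\frac12\alpha(\alpha-1)\epsilon_m^2$ is thus concave and vanishes at $0$ and $1$. It is nonpositive for $\alpha>1$, which proves (4).

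For (5), let $P_T,Q_T$ be the laws of the $T$ outputs and let $W\triangleq\log(P_T/Q_T)$. Bound (4) holds given any history. Conditioning round by round at order $\alpha=1+\lambda$ gives

$$\mathbb E_{P_T}e^{\lambda W}\le e^{T\lambda(\lambda+1)\epsilon_m^2/2}.$$

Take $\lambda=\sqrt{2\log(1/\delta)/T}/\epsilon_m$. The privacy level in (5) is then $\epsilon'=T(\lambda+\frac12)\epsilon_m^2$, and Markov's inequality gives $P_T(W>\epsilon')\le e^{-T\lambda^2\epsilon_m^2/2}=\delta$. Hence $P_T(A)\le e^{\epsilon'}Q_T(A)+\delta$ for every $A$. ∎

## Appendix B: Proof of Theorem 2

### A. A Lemma on Gaussian Mixtures

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$.

**Lemma 3.** *Let $\mathbf x,\mathbf x'$ be random points in a fixed ball of diameter $t$, equal outside an event $U$ of probability at most $s$. Then $P=\mathbb E\varphi(\cdot-\mathbf x)$ and $Q=\mathbb E\varphi(\cdot-\mathbf x')$ satisfy*

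$$\int P^\alpha Q^{1-\alpha}\le1+\tfrac12\alpha(\alpha-1)s^2t^2(1+\kappa t^2)e^{\kappa t^2/2}.$$

*Proof.* Put $H_r=(1-r)Q+rP$. Taylor's formula gives

$$\int P^\alpha Q^{1-\alpha}=1+\alpha(\alpha-1)\int_0^1(1-r)J_\alpha(r)\,dr,\qquad J_\alpha(r)\triangleq\int(P-Q)^2H_r^{\alpha-2}Q^{1-\alpha}.$$

It suffices to show that $J_\alpha(r)\le s^2t^2(1+\kappa t^2)e^{\kappa t^2/2}$. The integrand of $J_\alpha$ is convex in $\alpha$, and $\kappa=6$ on $[2,3]$. We may therefore assume $\alpha\notin(2,3)$, so that the power functions with exponents $\alpha-2$ and $1-\alpha$ are convex.

Let $\boldsymbol\Delta=\mathbf x-\mathbf x'$, and let $\boldsymbol\xi$ be uniform on the segment from $\mathbf x'$ to $\mathbf x$. Integrating the derivative along this segment gives

$$P(\mathbf o)-Q(\mathbf o)=\mathbb P(U)\,\mathbb E\big[\boldsymbol\Delta^T(\mathbf o-\boldsymbol\xi)\,\varphi(\mathbf o-\boldsymbol\xi)\mid U\big].$$

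Apply Jensen's inequality to each of the three factors in $J_\alpha$, and move the origin to $\boldsymbol\xi$. This yields

$$J_\alpha(r)\le s^2\sup\int(\boldsymbol\Delta^T\mathbf o)^2\,\varphi(\mathbf o)^2\varphi(\mathbf o-\mathbf c_1)^{\alpha-2}\varphi(\mathbf o-\mathbf c_2)^{1-\alpha}\,d\mathbf o,$$

where the supremum is over $\|\boldsymbol\Delta\|,\|\mathbf c_1\|,\|\mathbf c_2\|,\|\mathbf c_1-\mathbf c_2\|\le t$. Completing the square turns the product of Gaussian factors into $e^{h/2}\varphi(\mathbf o-\boldsymbol\nu)$, with

$$\boldsymbol\nu=(\alpha-2)\mathbf c_1-(\alpha-1)\mathbf c_2,\qquad h=\|\boldsymbol\nu\|^2-(\alpha-2)\|\mathbf c_1\|^2+(\alpha-1)\|\mathbf c_2\|^2.$$

If $\alpha\ge3$, write $\boldsymbol\nu=(\alpha-2)(\mathbf c_1-\mathbf c_2)-\mathbf c_2$ to get $\|\boldsymbol\nu\|\le(\alpha-1)t$ and $h\le\alpha(\alpha-1)t^2$. If $\alpha\le2$, then $-\boldsymbol\nu$ is a convex combination of $\mathbf c_1$ and $\mathbf c_2$, so $\|\boldsymbol\nu\|\le t$ and $h\le2t^2$. In both cases the integral is

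$$e^{h/2}\big(\|\boldsymbol\Delta\|^2+(\boldsymbol\Delta^T\boldsymbol\nu)^2\big)\le t^2(1+\kappa t^2)e^{\kappa t^2/2}. \qquad ∎$$

### B. Proof of the Theorem

Use Lemmas 1 and 2 and condition on $(\mathbf y,Z)$. After subtracting $\mathbf y$ and multiplying by $|Z|/\gamma$, the conditional laws are as in Lemma 3 with $t=\tau|Z|$. Since $P^\alpha Q^{1-\alpha}$ is jointly convex in $(P,Q)$, we may average the conditional bound. With $v=\kappa\tau^2<1$,

$$\mathbb E\big[Z^2(1+vZ^2)e^{vZ^2/2}\big]=\frac1{(1-v)^{3/2}}+\frac{3v}{(1-v)^{5/2}}=\frac{1+2v}{(1-v)^{5/2}}\le\frac1{(1-v)^5}.$$

Together with $\log(1+r)\le r$, this proves (6).

Condition (7) says that $1-s\ge(5\kappa+\frac12)\tau$, and so implies $v<1$. The inequality $1/\log(1+r)\le1/r+1/2$ for $r>0$, combined with (3), gives

$$\Big(\frac{s\tau}{\epsilon_1}\Big)^2\le\Big(\sqrt{1+\tau^2/4}-\frac{(1-s)\tau}2\Big)^2\le1-(1-s)\tau+\frac{\tau^2}2\le1-5v\le(1-v)^5.$$

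Hence the right side of (6) is at most $\frac12\alpha\epsilon_1^2$. The last assertion follows because the derivation of (5) in Appendix A uses (4) only at the stated order. ∎

## Appendix C: Proof of Theorem 3

### A. The Neighboring Datasets

Let $\mathbf u=(C/\sqrt2)(1,-1,0,\dots,0)^T$. Use the per-sample loss $\frac12\|\mathbf w-\mathbf z\|^2$ and one gradient step of size $\eta$ from $\mathbf w=0$. The model differential is then $-\eta$ times the batch mean.

Let every original sample be $\mathbf u/\eta$. At item level, insert the sample $-(2b-1)\mathbf u/\eta$. At client level, insert a client whose samples all equal $-\mathbf u/\eta$. A client transmits $\mathbf u$ if it uses inserted data, and $-\mathbf u$ otherwise. After a common translation, the output densities are

$$Q=f,\qquad P=(1-s_0)f+s_0f(\cdot-\boldsymbol\theta),\qquad\boldsymbol\theta=2\mathbf u,$$

where $s_0=pb/(D+1)$ at item level and $s_0=K/(M+1)$ at client level. Write $L(\mathbf o)\triangleq f(\mathbf o-\boldsymbol\theta)/f(\mathbf o)$. Dropping the first term of $P$ gives

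$$\int P^\alpha Q^{1-\alpha}\ge s_0^\alpha\,\mathbb E\,L(\boldsymbol\theta+\mathbf X)^{\alpha-1}. \tag{8}$$

For (a) and (b), take $K=b=1$ and $N=2$, so that $\gamma=1$. Given an integer $n\ge2$, take $D=n$, with $M=2$ at item level and $M=2n+1$ at client level. At both levels,

$$s=\frac1{2n+1},\qquad s_0=\frac1{2n+2}.$$

### B. Proof of the Theorem

*(a)* Let $C=10^5$ and $n=2C^2$. Since $R-1\le4C^2+1$, we have $\epsilon_1\le\log2$. Also $s_0\ge1/(5C^2)$. Consider

$$A=\{\mathbf o:\ |o_1-\theta_1|\le1,\ |o_2-\theta_2|\le1\}.$$

Only two coordinates matter, and by Lemma 1 their noise density is $(2\pi)^{-1}(1+\|\mathbf w\|^2)^{-3/2}$. The unit disc has mass $1-1/\sqrt2>1/4$. On $A$ we have $o_i^2\ge(\sqrt2C-1)^2\ge\frac32C^2$ for $i=1,2$. The two-dimensional likelihood ratio there is thus at least $(3C^2/3)^{3/2}=C^3$.

With independent Cauchy coordinates, the square $[-1,1]^2$ has mass $1/4$, and the ratio on $A$ is at least $(\frac34C^2)^2\ge C^3$. For either noise law,

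$$P(A)\ge\frac{s_0}4\ge\frac1{20C^2},\qquad\frac{P(A)}{Q(A)}\ge s_0C^3\ge\frac C5.$$

By Hölder's inequality,

$$D_4(P\|Q)\ge\frac13\log\frac{P(A)^4}{Q(A)^3}\ge\frac13\log\frac{C}{2500}=\frac13\log40>1.2.$$

But (4) with $m=1$ asserts $D_4(P\|Q)\le2\log^22<1$.

For (5), take $T=1$ and $\delta=1/(40C^2)\le P(A)/2$. Any valid privacy level is at least $\log(C/10)>9$. The level asserted with $m=1$ is at most $\sqrt{2\log(40C^2)}\log2+\frac12\log^22<6$.

*(b)* Let $C\ge2$ and $n=\lceil R^m\rceil$, so that $\epsilon_m\le\log2$. Since $R\le5C^2$, the probability $s_0$ is at least a positive constant times $C^{-2m}$. On the unit ball around $\boldsymbol\theta$,

$$L\ge\big((2C-1)^2/2\big)^{(d+1)/2}\ge C^{d+1}.$$

By (8), $\int P^\alpha Q^{1-\alpha}\ge c\,C^{(d+1)(\alpha-1)-2m\alpha}$, where $c>0$ does not depend on $C$. Fix $\alpha>(d+1)/(d+1-2m)$ and let $C\to\infty$. Then $D_\alpha(P\|Q)\to\infty$, while (4) would bound it by $\frac12\alpha\log^22$.

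*(c)* Return to arbitrary parameters. By Lemma 1 and rotation invariance, $L(\boldsymbol\theta+\mathbf X)$ has the law of

$$\left(1+\frac{2\tau ZG_1+\tau^2Z^2}{Z^2+G_1^2+\dots+G_d^2}\right)^{(d+1)/2},$$

where $Z,G_1,G_2,\dots$ are independent standard Gaussians. By the strong law of large numbers, this converges almost surely to $e^{\tau ZG_1+\tau^2Z^2/2}$. Fatou's lemma and (8) give

$$\liminf_{d\to\infty}\int P^\alpha Q^{1-\alpha}\ge s_0^\alpha\,\mathbb E\,e^{\alpha(\alpha-1)\tau^2Z^2/2}.$$

The right side is infinite when $\alpha(\alpha-1)\tau^2\ge1$. ∎

## References

[1] X. Wei, T. Wang, R. Huang, C. Shen, J. Yang, and H. V. Poor, "Differentially private wireless federated learning using orthogonal sequences," arXiv:2306.08280, 2023. All statements and numbering cited here refer to the arXiv text.

[2] K. Nissim, S. Raskhodnikova, and A. Smith, "Smooth sensitivity and sampling in private data analysis," in *Proc. STOC*, 2007.

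[3] M. Reimherr and J. Awan, "Elliptical perturbations for differential privacy," in *Proc. NeurIPS*, 2019, arXiv:1905.09420.

[4] U. Şimşekli, M. Gürbüzbalaban, S. Yıldırım, and L. Zhu, "Privacy of SGD under Gaussian or heavy-tailed noise: Guarantees without gradient clipping," arXiv:2403.02051, 2024.

[5] B. Balle, G. Barthe, and M. Gaboardi, "Privacy amplification by subsampling: Tight analyses via couplings and divergences," in *Proc. NeurIPS*, 2018, arXiv:1807.01647.

[6] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *Proc. TCC*, 2016, arXiv:1605.02065.

[7] R. Rogers and T. Steinke, "A better privacy analysis of the exponential mechanism," DifferentialPrivacy.org, 2021.

[8] I. Mironov, "Rényi differential privacy," in *Proc. IEEE CSF*, 2017.

[9] J. Birrell, R. Ebrahimi, R. Behnia, and J. Pacheco, "Differentially private stochastic gradient descent with fixed-size minibatches: Tighter RDP guarantees with or without replacement," arXiv:2408.10456, 2024.
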